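# How Many Strongly Knit Clusters Can a Network Have?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $(\alpha,\beta)$-cluster is a set of vertices in which each member is adjacent to at least a $\beta$-fraction of the set and each nonmember to at most an $\alpha$-fraction. Mishra, Schreiber, Stanton, and Tarjan introduced these clusters and asked how many a graph can have. We determine the logarithm of the maximum number of clusters of size $s$ in an $n$-vertex graph up to an absolute constant factor, whenever $\alpha s\ge1$ and $\beta s>\alpha s$ are integers and $n/s$ exceeds an absolute constant. The answer is governed by the relative entropy $D=D(\beta\|\alpha)$, and there is a matching randomized listing algorithm.

For fixed $0<\alpha<\beta\le 1$ there are at most $n^{(1/2+o(1))(\ln n)/D}$ clusters in all, and $1/2$ is the best constant valid for all $\alpha,\beta$. For $\beta=1$ we prove a product bound that generalized quadrangles attain exactly and hyperbolic polar graphs attain within a factor of $2.39$. Finally, for fixed $\alpha$ and $s\le n/2$, the original bound of Mishra et al. has the correct exponent if and only if $s=o(\log n)$.

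## 1. Introduction

Communities in a social network overlap, so a criterion for recognizing them may accept many more sets than there are people. Before trying to find all communities, one needs to know how many there can be. For maximal cliques the answer is classical: there can be about $3^{n/3}$ of them [Moon and Moser 65], and they can be listed in time $O(3^{n/3})$ [Tomita et al. 06].

The $(\alpha,\beta)$-clusters of [Mishra et al. 08] relax the clique condition and require a gap between members and nonmembers. One purpose of the gap is to keep the number of clusters down. How well does it do so? Mishra et al. showed that there are at most

$$\binom{n}{\alpha s+1}\Big/\binom{s}{\alpha s+1} \tag{1.1}$$

$(\alpha,1)$-clusters of size $s$. This is the number of blocks in a Steiner system, and its proof ignores the edges of the graph. They suggested that it overcounts when $\alpha\le\frac12$, and they left general $\beta$ open. Later work gave the upper bound $n^{O(\log n/(\beta-\alpha)^2)}$ and examples with superpolynomially many clusters. To our knowledge, the true dependence on $\alpha$, $\beta$, and $s$ was not known.

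In this paper we find that dependence.

### 1.1. Contributions

Throughout, put

$$L=\ln\frac ns,\qquad D=D(\beta\|\alpha)=\beta\ln\frac\beta\alpha+(1-\beta)\ln\frac{1-\beta}{1-\alpha}.$$

Our main result (Theorem 6.3) is that the maximum number of $(\alpha,\beta)$-clusters of size $s$ is

$$\exp\left(\Theta\left(\min\left\{\frac{\alpha sL}{\beta},\ \frac L\beta+\frac{L^2}{D}\right\}\right)\right).$$

This holds whenever $1\le\alpha s<\beta s\le s$ are integers and $n/s$ exceeds an absolute constant. The implied constants are absolute, so all parameters may vary with $n$. A randomized algorithm lists the clusters within the same bound, times a polynomial in $n$.

As a consequence, for $\alpha\ge\frac14$ and $nD$ above an absolute constant, the maximum total number of clusters is $\exp(\Theta(\ln^2(nD)/D))$ (Corollary 6.5). This formula covers the passage from the exponential count of Moon and Moser to the quasipolynomial count at a constant gap.

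Next, we give a sampling algorithm that, for fixed $0<\alpha<\beta\le1$, runs in polynomial time and outputs any given cluster with probability at least $n^{-(1/2+o(1))(\ln n)/D}$ (Theorem 5.2). It needs neither the size of the cluster nor any condition on degrees, and it allows $\beta<\frac12$. The constant $\frac12$ cannot be lowered uniformly in $\alpha$ and $\beta$ (Corollary 6.4).

For cliques we can estimate the count itself, and not only its logarithm. We replace (1.1) by a product (Theorem 4.1) that is exact for generalized quadrangles. For the parameters of a hyperbolic polar space over $\mathbb F_q$, it shows that the polar space is extremal within a factor $1+O(1/q)$, which is always less than $2.39$.

Finally, we settle the question about (1.1). The bound is never attained when $1\le \alpha s<s<n$. For fixed $0<\alpha<1$ and $s\le n/2$, its logarithm is asymptotically correct exactly when $s=o(\log n)$ (Theorem 4.6). Thus the transition depends on the size of the clusters, and the value $\alpha=\frac12$ plays no role in it.

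## 2. Related Work

A cluster can be recovered by thresholding adjacency to a sample of $O(\log n/(\beta-\alpha)^2)$ of its members. This gives the quasipolynomial upper bound mentioned above [Arora et al. 12, Balcan et al. 13]. Under further assumptions, Arora et al. also obtain running times whose exponent is roughly the squared logarithm of an overlap parameter.

In the other direction, Balcan et al. showed that $G(n,\frac12)$ has $n^{\Omega(\log n)}$ clusters in expectation when $\beta=1$ and $\alpha=0.99$. Our Lemma 6.2 develops their example. Conditional hardness of detecting and counting clusters is proved in [Rubinstein 17]. His reduction from bivariate polynomials yields graphs with $n^{(\log n)^{1-o(1)}}$ clusters for $\beta=1$ and $\alpha=o(1)$. Lemma 4.3 is related to this construction and is a graph version of the key distribution scheme of [Blom 85].

Maximal cliques of a given size are counted in [Byskov 04]. In the complement graph, an $(\alpha,1)$-cluster of size $s$ is a $k$-dominating independent set with $k=(1-\alpha)s$. The exponential growth rate of the number of such sets for fixed $k$ is studied in [Nagy 17, Gerbner et al. 19]. Quasipolynomial bounds for the different problem of covering all maximal cliques by dense sets appear in [Alon et al. 26].

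For fixed $r<s$, [Gowers and Janzer 21] constructs graphs with $n^{r-o(1)}$ copies of $K_s$ in which each $K_r$ lies in at most one copy. The case of bounded $s$ in Theorem 4.6 is essentially theirs. We combine their geometric idea with erasure-robust frames [Fickus and Mixon 12, Wang 18] to reach every $s=o(\log n)$.

Counting objects by showing that a random process finds each of them is familiar from minimum cuts [Karger and Stein 96]. Capped exponential weights, which our process uses, also occur in boosting [Domingo and Watanabe 00].

## 3. Preliminaries

### 3.1. Notation

As in [Mishra et al. 08], every vertex has a self-loop, so the neighborhood $\Gamma(v)$ contains $v$.

**Definition 3.1.** A nonempty set $C$ of vertices is an *$(\alpha,\beta)$-cluster* if $|\Gamma(v)\cap C|\ge\beta|C|$ for all $v\in C$ and $|\Gamma(u)\cap C|\le\alpha|C|$ for all $u\notin C$. For integers $0\le a<b\le s\le n$, let $N(n,s,a,b)$ be the maximum number of $(a/s,b/s)$-clusters of size $s$ in a graph on $n$ vertices.

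Adding isolated vertices destroys no cluster, so $N$ is nondecreasing in $n$. We write $\gamma=\beta-\alpha$ and $x=(n-s)/s$, so that $L=\ln(1+x)$. For vectors, $|\cdot|$ is the Euclidean norm. For matrices, $\|\cdot\|$ is the operator norm.

### 3.2. Standard Estimates

We have $D=\int_\alpha^\beta\frac{\beta-t}{t(1-t)}\,dt\ge2\gamma^2$. Splitting $\frac1{t(1-t)}=\frac1t+\frac1{1-t}$ gives $D=D_1+D_0$, where

$$\frac{\gamma^2}{2\beta}\le D_1=\beta\ln\frac\beta\alpha-\gamma\le\frac{\gamma^2}{2\alpha},\qquad \frac{\gamma^2}{2(1-\alpha)}\le D_0\le\frac{\gamma^2}{1-\alpha}. \tag{3.1}$$

We use Hoeffding's inequality, the Chernoff bound $\Pr[\mathrm{Bin}(r,p)\ge yr]\le e^{-rD(y\|p)}$ for $y\ge p$, and the positive correlation of increasing events in a random graph [Harris 60]. We also use three geometric facts (see [Vershynin 18]):

1. A ball of radius $\rho\sqrt m$ in $\mathbb R^m$ has volume at most $(5\rho)^m$.
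2. For $0<\varepsilon<1$, the unit sphere in $\mathbb R^r$ has an $\varepsilon$-net of at most $(3/\varepsilon)^r$ points.
3. A $d\times j$ standard Gaussian matrix has expected norm at most $\sqrt d+\sqrt j$. If $j\le d$, its norm is therefore at most $4\sqrt d$ with probability at least $\frac12$.

## 4. Combinatorics of $(\alpha,1)$-Clusters

We begin with cliques, where the upper bound is simplest and sharpest.

### 4.1. A Product Bound

**Theorem 4.1.** *For integers $0\le a<s\le n$,*

$$N(n,s,a,s)\le\prod_{t=0}^{a}\left(1+x\binom at\Big/\binom{s-1}t\right).$$

*Proof.* Choose vertices $v_1,\dots,v_{a+1}$ in turn. Each is uniform among the unchosen vertices adjacent to all earlier ones, and we stop if there is no such vertex. For a cluster $C$, let $E_C$ be the event that $a+1$ vertices are chosen and all lie in $C$. Any $a+1$ vertices of $C$ have common neighborhood exactly $C$, so these events are disjoint.

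For a sequence of distinct vertices of $C$, let $Z_t$ count the nonmembers adjacent to its first $t$ terms. The process produces this sequence with probability $\prod_{t=0}^a(s-t+Z_t)^{-1}$. Taking expectations over a uniformly random such sequence and applying Jensen's inequality twice, we get

$$\Pr[E_C]=\mathbb E\prod_{t=0}^a\Big(1+\frac{Z_t}{s-t}\Big)^{-1}\ge\exp\Big(-\sum_{t=0}^a\mathbb E\ln\Big(1+\frac{Z_t}{s-t}\Big)\Big)\ge\prod_{t=0}^a\Big(1+\frac{\mathbb EZ_t}{s-t}\Big)^{-1}.$$

External sparsity gives $\mathbb EZ_t\le(n-s)\binom at/\binom st$. Since $(s-t)\binom st=s\binom{s-1}t$ and $\sum_C\Pr[E_C]\le1$, the theorem follows. □

The bound (1.1) equals $\prod_{t=0}^a\big(1+\frac{n-s}{s-t}\big)$. It is what the proof gives when $Z_t$ is replaced by $n-s$, so it is strictly larger whenever $a\ge1$ and $n>s$.

When $s$ divides $n$, Theorem 4.1 is attained by disjoint cliques for $a=0$ and by a balanced complete $s$-partite graph for $a=s-1$. For $a=1$, take the collinearity graph of a generalized quadrangle of order $(\sigma,\tau)$. Here $s=\sigma+1$ and $x=\sigma\tau$, and the $(1+\sigma\tau)(1+\tau)$ lines attain the bound.

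**Corollary 4.2.** *Let $q$ be a prime power and $d\ge2$. Put $s=\frac{q^d-1}{q-1}$, $a=\frac{s-1}q$, and $n=(q^{d-1}+1)s$. Then*

$$1\le\frac{N(n,s,a,s)}{\prod_{i=0}^{d-1}(1+q^i)}\le\prod_{i\ge1}(1+q^{-i})<2.39.$$

*Proof.* The hyperbolic quadratic form on $\mathbb F_q^{2d}$ has $n$ singular projective points and $\prod_{i=0}^{d-1}(1+q^i)$ totally singular subspaces of dimension $d$ [Brouwer et al. 89, Section 9.4]. Join orthogonal singular points. Each such subspace is a clique of size $s$. It equals its own orthogonal complement, so a point outside it is adjacent to exactly a hyperplane of it, which has $a$ points. This proves the lower bound.

For the upper bound, apply Theorem 4.1 with $x=q^{d-1}$ and $\binom at/\binom{s-1}t\le q^{-t}$. □

### 4.2. Clusters from Symmetric Matrices

The next construction covers a much wider range of parameters.

**Lemma 4.3.** *Let $q$ be a prime power, $d\ge1$, and $a<s$. If $q^d\Pr[\mathrm{Bin}(s,1/q)>a]<1$, then $N(sq^d,s,a,s)\ge q^{d(d+1)/2}$.*

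*Proof.* Choose $u_1,\dots,u_s\in\mathbb F_q^d$ at random. By the union bound, there is a choice for which each nonzero vector is orthogonal to at most $a$ of them. In particular, they span $\mathbb F_q^d$.

Take as vertices the pairs $(i,y)$ with $1\le i\le s$ and $y\in\mathbb F_q^d$. For $i\ne j$, join $(i,y)$ to $(j,z)$ when $y^Tu_j=z^Tu_i$. Each symmetric matrix $X$ gives a clique $\{(i,Xu_i):1\le i\le s\}$, and different matrices give different cliques. A nonmember $(i,y)$ is adjacent to $(j,Xu_j)$ only if $(y-Xu_i)^Tu_j=0$, which holds for at most $a$ indices $j$. □

**Corollary 4.4.** *Let $1\le a<b\le s$, let $M\ge2$ be an integer, and put $L=\ln M$ and $\lambda=\ln(es/a)$. Then*

$$\ln N(Ms,s,a,b)\ge\max\Big\{L,\ \frac L{18}\min\{a,L/\lambda\}\Big\}.$$

*Proof.* Taking $M$ disjoint cliques gives the bound $L$. Let $y=\min\{a/2,L/(3\lambda)\}$. We may assume $y\ge1$, since otherwise the first bound implies the second. Put $d=\lfloor y\rfloor$, and let $q$ be the largest power of two with $q^d\le M$. As $L/d\ge3\lambda\ge3$, we have $\ln q\ge L/d-\ln 2\ge 2L/(3d)\ge2\lambda$. Hence

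$$q^d\binom s{a+1}q^{-(a+1)}\le q^{d-(a+1)/2}<1.$$

Lemma 4.3 gives $\ln N\ge\frac12d^2\ln q\ge dL/3\ge yL/6$. □

### 4.3. When the Steiner Bound Has the Right Exponent

For small clusters, Lemma 4.3 loses a factor of about two in the exponent relative to (1.1). We recover it by working over the reals. We first need a known type of erasure-robust subspace. Write $z_S$ for the restriction of a vector $z$ to the coordinates in $S$.

**Lemma 4.5.** *For $\alpha,\eta\in(0,1)$ there is a constant $K$ with the following property. For every $s$, with $m=\lfloor\alpha s\rfloor+1$, there is a subspace $W\subseteq\mathbb R^s$ of dimension at least $(1-\eta)m$ such that $|z|\le K|z_S|$ for all $z\in W$ and all sets $S$ of $m$ coordinates.*

*Proof.* For any single $s$, the evaluations of polynomials of degree less than $m$ at $s$ distinct points work with some $K$. So we may assume that $s$ is large. Then $r=\lceil(1-\eta)m\rceil$ satisfies $m-r\ge\eta\alpha s/2$.

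Let $A$ be an $s\times r$ standard Gaussian matrix. For a fixed unit vector $y$ and a fixed set $S$, the volume estimate gives $\Pr[|(Ay)_S|\le5\varepsilon\sqrt s]\le(25\varepsilon/\sqrt\alpha)^m$. Summing over all $S$ and all $y$ in an $\varepsilon$-net gives at most

$$2^s(3/\varepsilon)^r(25\varepsilon/\sqrt\alpha)^m\le(150/\sqrt\alpha)^s\varepsilon^{\eta\alpha s/2}.$$

This is less than $\frac12$ for a small $\varepsilon=\varepsilon(\alpha,\eta)$. Thus some $A$ avoids all these events and has $\|A\|\le4\sqrt s$. It satisfies $|(Ay)_S|\ge\varepsilon\sqrt s$ for every unit vector $y$ and every $S$. Take $W$ to be its image and $K=4/\varepsilon$. □

**Theorem 4.6.** *Fix $0<\alpha<1$. Let $s=s(n)\le n/2$, $a=\lfloor\alpha s\rfloor$, and $U=\binom n{a+1}/\binom s{a+1}$. As $n\to\infty$, we have $\ln N(n,s,a,s)=(1-o(1))\ln U$ if and only if $s=o(\log n)$.*

*Proof.* Put $m=a+1$. Note that $mL\le\ln U\le m\ln n$.

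Suppose first that $s\ge\sigma\ln n$ along a subsequence, for some $\sigma>0$. There is a $c\in(0,\frac12)$ such that $(a/(s-1))^{a/2}\le n^{-2c}$ for large $n$ in this subsequence. Every factor in Theorem 4.1 is at most $1+x$. Since $1\le x\le n$, each of the at least $m/2$ factors with $t\ge a/2$ is at most

$$1+n^{-c}x^{1-c}\le(1+x)^{1-c}$$

for large $n$. Hence $\ln N\le(1-c/2)\ln U$ along the subsequence.

Now suppose that $s=o(\log n)$. Fix $\eta\in(0,\frac12)$, take $W$ and $K$ from Lemma 4.5, and put $r=\dim W$ and $R=2K+3$. Fix an integer $\Lambda$ with $\Lambda^{\eta\alpha}\ge60R$. Set

$$H=R\Lambda/2,\qquad d=\lfloor\log_\Lambda(n/s)\rfloor,\qquad \ell=\Lambda^d.$$

Then $s=o(d)$, $s\ell\le n$, and $\ell=n^{1-o(1)}$.

*A large set of configurations.* Let $\mathcal X$ be the set of real $d\times s$ matrices $X$ whose restrictions to $W$ and $W^\perp$ have norms at most $H\sqrt d$ and $\sqrt d$, respectively. The columns $x_1,\dots,x_s$ of such a matrix lie in the ball $\mathcal B$ of radius $2H\sqrt d$.

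For $1\le j\le d$, a $d\times j$ matrix with independent $N(0,\frac1{16})$ entries has norm at most $\sqrt d$ with probability at least $\frac12$, and its density is at most $2^{dj}$. So the matrices of norm at most $\sqrt d$ have volume at least $4^{-dj}$. It follows that $\operatorname{vol}\mathcal X\ge H^{dr}4^{-ds}$.

Put $\tau=d/\sqrt s$, and label $X$ by the integer matrix $g_{ij}=\lfloor\langle x_i,x_j\rangle/\tau\rfloor$. Since $\|X^TX\|\le4H^2d$, the label has Frobenius norm at most $5H^2s$. The unit cubes centered at the labels lie in a ball of radius $6H^2s$ in $\mathbb R^{s^2}$, so there are at most $(30H^2)^{s^2}$ labels. Fix a label $g$ whose class $\mathcal X_g$ has volume at least $H^{dr}4^{-ds}(30H^2)^{-s^2}$.

*The graph.* Take $s$ parts, each consisting of $\ell$ independent uniform points of $\mathcal B$. Join $y$ in part $i$ to $z$ in part $j\ne i$ when

$$\lfloor\langle y,z\rangle/\tau\rfloor=g_{ij},\qquad\lfloor|y|^2/\tau\rfloor=g_{ii},\qquad\lfloor|z|^2/\tau\rfloor=g_{jj}.$$

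A transversal $X=(x_1,\dots,x_s)\in\mathcal X_g$ is a clique.

Suppose that a nonmember $y$ in part $i$ is adjacent to $x_j$ for all $j$ in a set $S$ of size $m$. The map $z_S\mapsto z_i$, for $z\in W$, is a linear functional of norm at most $K$. So there is a vector $\xi\in\mathbb R^S$ with $|\xi|\le K$ such that $e_i-\sum_{j\in S}\xi_je_j\in W^\perp$. Therefore

$$\Big|x_i-\sum_{j\in S}\xi_jx_j\Big|\le(1+K)\sqrt d.$$

Put $f=y-x_i$. The adjacency rule gives $|\langle f,x_j\rangle|\le\tau$ for $j\in S$ and $|y|^2-|x_i|^2\le\tau\le d$. Since $\tau\sum_j|\xi_j|\le Kd$,

$$|f|^2=|y|^2-|x_i|^2-2\langle f,x_i\rangle\le(1+2K)d+2(1+K)\sqrt d\,|f|.$$

This forces $|f|<R\sqrt d$. Thus $X$ is a cluster provided that, for each $i$, no other point of part $i$ lies within $R\sqrt d$ of $x_i$.

*The count.* A uniform point of $\mathcal B$ lies that close to $x_i$ with probability at most $(R/2H)^d=1/\ell$. Given $X$, the proviso therefore holds with probability at least $(1-1/\ell)^{(\ell-1)s}\ge e^{-s}$. As $\operatorname{vol}\mathcal B\le(10H)^d$, the expected number of clusters is at least

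$$\ell^se^{-s}\frac{\operatorname{vol}\mathcal X_g}{(10H)^{ds}}\ge\ell^r(60R)^{-ds}(30H^2)^{-s^2}\ge\ell^{(1-2\eta-o(1))m}.$$

Since $\eta$ was arbitrary, $\ln N\ge(1-o(1))m\ln n$. Together with $N\le U$, this completes the proof. □

## 5. Finding Strongly Knit Clusters

When $\beta<1$, one missing edge no longer excludes a vertex. Instead, we give each vertex a log-likelihood score and sample according to the scores. We cap the weights at one so that a few very well connected members cannot dominate the others.

Let $0<\alpha<\beta\le1$ and $0<\eta\le\frac12$. Define

$$\kappa=1+\tfrac12\ln\frac\beta\alpha,\qquad\theta=(1-\eta)D,\qquad\lambda=\frac\eta{2\kappa},\qquad\mu=\frac{\eta^2D}{4\kappa},$$

$$B(s)=L+\frac{L^2+4}{2(1-\eta)D}+\frac{3\kappa^2}{\eta^3D}.$$

Let $Y(v,u)=\ln\frac\beta\alpha$ if $u\in\Gamma(v)$, and $Y(v,u)=\ln\frac{1-\beta}{1-\alpha}$ otherwise. The latter is $-\infty$ when $\beta=1$.

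**Algorithm 1.** (Sampling one candidate cluster.)

1. Input: $G,\alpha,\beta,\eta$. Set $T=\lceil\mu^{-1}\ln(n(B(1)+2))\rceil$ and $S_0(v)=0$ for all $v$.
2. For $t=0,\dots,T-1$:
   - (a) Choose $v_{t+1}$ with probability proportional to $w_t(v)=\min\{1,e^{S_t(v)}\}$.
   - (b) For all $v$, set $S_{t+1}(v)=S_t(v)+Y(v,v_{t+1})-\theta$.
3. Output $\{v:S_T(v)\ge0\}$.

The weights never all vanish, since $v_1$ keeps a positive weight even when $\beta=1$. A run takes $O(nT)$ operations, where we count real arithmetic, exponentials, logarithms, and drawing a uniform random number as unit-cost operations.

The analysis compares the algorithm with an ideal process that samples from the cluster itself.

**Lemma 5.1.** *Let $C$ be an $(\alpha,\beta)$-cluster, and compute the scores from independent uniform samples $v_1,v_2,\dots$ of $C$. Then*

$$\mathbb Ee^{S_t(u)}\le e^{-\theta t}\quad(u\notin C),\qquad\mathbb Ee^{-\lambda S_t(v)}\le e^{-\mu t}\quad(v\in C).$$

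*Proof.* By independence, it suffices to treat $t=1$. Consider a vertex adjacent to a fraction $f$ of $C$, and let $Y$ denote its value of $Y(\cdot,v_1)$. Then $\mathbb Ee^Y$ increases with $f$ and equals $1$ at $f=\alpha$. This proves the first inequality.

Since $\mathbb Ee^{-\lambda Y}$ decreases with $f$, for the second inequality we may take $f=\beta$. Then $\mathbb EY=D$, $\mathbb Ee^{-Y}\le1$, and $Y\le2(\kappa-1)$. Put $\psi(y)=e^{-y}-1+y$, so that $\mathbb E\psi(Y)\le D$. We claim that

$$\psi(\lambda y)\le\kappa\lambda^2\psi(y)\qquad\text{for }y\le2(\kappa-1).$$

For $y\le0$ this follows from the power series, whose terms are nonnegative. For $y\ge0$ it follows from $\psi(\lambda y)\le\lambda^2y^2/2$ and $\psi(y)\ge y^2/(2+y)$, the latter being equivalent to $\tanh(y/2)\le y/2$. Therefore

$$\mathbb Ee^{-\lambda(Y-\theta)}\le e^{\lambda\theta}(1-\lambda D+\kappa\lambda^2D)\le e^{-\lambda\eta D/2}=e^{-\mu}.\qquad\square$$

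**Theorem 5.2.** *Algorithm 1 outputs each $(\alpha,\beta)$-cluster $C$ with probability at least $e^{-B(|C|)-2}$. Consequently, there are at most $e^{B(s)+2}$ clusters of size at least $s$. With probability at least $1-1/n$, all of them appear among the outputs of $\lceil e^{B(s)+2}(B(s)+2+\ln n)\rceil$ independent runs.*

*Proof.* Let $s=|C|$ and $B=B(s)$. Let $Q$ be the law of $(v_1,\dots,v_T)$ in the algorithm, and let $P$ be the law of $T$ independent uniform samples of $C$. Put $W_t=\sum_vw_t(v)$. With expectations taken under $P$, the relative entropy of $P$ with respect to $Q$ is

$$\mathrm{KL}(P\|Q)=\sum_{t=0}^{T-1}\Big(\mathbb E\ln\frac{W_t}s+\mathbb E\ln\frac1{w_t(v_{t+1})}\Big).$$

The cap gives $W_t\le s+\sum_{u\notin C}e^{S_t(u)}$. By Jensen's inequality and Lemma 5.1, the first terms sum to at most

$$\sum_{t\ge0}\ln(1+xe^{-\theta t})\le L+\frac1\theta\int_0^\infty\ln(1+e^{L-z})\,dz\le L+\frac{L^2/2+2}\theta.$$

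Here we used $\ln(1+e^y)\le\max\{y,0\}+e^{-|y|}$.

The second term vanishes at $t=0$. For $t\ge1$ we have

$$\ln\frac1{w_t(v)}=\max\{0,-S_t(v)\}\le\frac{e^{-\lambda S_t(v)}}{e\lambda}.$$

Under $P$, the vertex $v_{t+1}$ lies in $C$ and is independent of the scores at time $t$. So Lemma 5.1 bounds the sum of the second terms by

$$\sum_{t\ge1}\frac{e^{-\mu t}}{e\lambda}\le\frac1{e\lambda\mu}\le\frac{3\kappa^2}{\eta^3D}.$$

Thus $\mathrm{KL}(P\|Q)\le B$.

Let $E$ be the event that $\{v:S_T(v)\ge0\}=C$. Since $\mu\le\theta$, Lemma 5.1 and Markov's inequality give $1-P(E)\le ne^{-\mu T}\le1/(B+2)$. The data-processing inequality for relative entropy gives

$$B\ge P(E)\ln\frac1{Q(E)}-\ln2.$$

Hence $\ln(1/Q(E))\le(B+\ln2)(B+2)/(B+1)\le B+2$.

The bound on the number of clusters follows because different outputs are disjoint events and $B(s)$ decreases with $s$. The last assertion follows from a union bound over the clusters. □

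Each output can be checked against Definition 3.1 in time $O(n^2)$, so outputs that are not clusters can be discarded. For fixed $\alpha,\beta$ and $L\ge4$, the choice $\eta=L^{-1/2}$ gives

$$B(s)=\frac{L^2}{2D}+O_{\alpha,\beta}(L^{3/2}). \tag{5.1}$$

## 6. The Number of $(\alpha,\beta)$-Clusters

In this section we match the upper and lower bounds. Except in Section 6.4, we put $\alpha=a/s$ and $\beta=b/s$ for integers $1\le a<b\le s$.

### 6.1. Small Clusters

A small cluster can be described by a few seed vertices. The random-order argument below is standard in target set selection [Ackerman et al. 10].

**Lemma 6.1.** *With $m=s(a+1)/b$, we have $N(n,s,a,b)\le(en/m)^m$. The clusters can be listed in time $(en/m)^mn^{O(1)}$.*

*Proof.* Order a cluster $C$ at random, and call a member a *seed* if at most $a$ of its neighbors in $C$ precede it. Each member is a seed with probability at most $(a+1)/b$, so some order has at most $m$ seeds.

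Starting from these seeds, repeatedly add any vertex with more than $a$ neighbors in the current set. By external sparsity, the process never leaves $C$. By induction along the order, it reaches all of $C$. So $C$ is determined by one of the at most $(en/m)^m$ sets of at most $m$ vertices. □

### 6.2. Small Gaps

When the gap is small, cliques are too scarce to match the upper bound. We use blow-ups of random graphs instead.

**Lemma 6.2.** *There are absolute constants $\delta_0\in(0,\frac1{20})$ and $M_0$ with the following property. Let $M\ge M_0$ be an integer, $L=\ln M$, and $\delta=\max\{\gamma,\sqrt{L/s}\}$. If $\frac15\le\alpha\le\frac34$ and $\delta<\delta_0$, then*

$$\ln N(Ms,s,a,b)\ge\frac{L^2}{12000\,\delta^2}.$$

*Proof.* Put $p=\alpha-20\delta$, $D^-=D(\alpha-\delta\|p)$, and $D^+=D(\alpha+4\delta\|p)$. By the integral formula for $D$, as $\delta\to0$ we have, uniformly in $\alpha$,

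$$D^-\sim\frac{361\,\delta^2}{2\alpha(1-\alpha)},\qquad D^+\sim\frac{576\,\delta^2}{2\alpha(1-\alpha)}.$$

For small $\delta_0$, therefore, $700\delta^2\le D^-\le1200\delta^2$ and $D^+\le1.6D^-$.

Let $r_0=\lceil L/D^-\rceil$ and $w=\lfloor s/r_0\rfloor$. Write $s=rw+z$ with $0\le z<w$. For small $\delta_0$ we have $L/D^-\ge1000$, and then $L/\delta^2\le s$ gives $w\ge600$. Since $r_0\le r\le r_0(1+1/w)$,

$$L\le rD^-\le1.01L,\qquad\delta^2r\ge L/1200.$$

In particular, $\delta^2r$ and $\delta r$ are as large as we like if $M_0$ is large.

Consider $G(rM,p)$. Call an $r$-set *good* if each member has at least $(\alpha+2\delta)r$ neighbors in it and each nonmember has at most $(\alpha-\delta)r$. Replace each vertex by a clique of size $w$ and each edge by a complete bipartite graph. Then add $z$ vertices adjacent to everything. The new graph has at most $Ms$ vertices.

The blow-up of a good set, together with the $z$ added vertices, has size $s$. Its members have at least $(\alpha+2\delta)s\ge b$ neighbors in it. Its nonmembers have at most $(\alpha-\delta)s+s/r\le a$. So it suffices to count good sets.

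Fix an $r$-set. Each nonmember violates its condition with probability at most $e^{-rD^-}\le1/M$. Thus all nonmembers comply with probability at least $(1-1/M)^{rM}\ge4^{-r}$, independently of the edges inside the set.

For the inside edges, first use the edge probability $p'=\alpha+3\delta$. By Hoeffding's inequality, each member has enough neighbors with probability at least $1-e^{-\delta^2r/2}\ge\frac12$. By Harris's inequality, all do with probability at least $2^{-r}$. With $y=\alpha+4\delta$, the number of inside edges exceeds $y\binom r2$ with probability at most $e^{-\delta^2r(r-1)}\le2^{-r-1}$.

For a graph with at most $y\binom r2$ edges, the ratio of its probabilities under $p$ and under $p'$ is at least

$$\exp\Big(-\tbinom r2\big(D(y\|p)-D(y\|p')\big)\Big)\ge e^{-r^2D^+/2}\ge e^{-0.81rL}.$$

So under $p$ the inside condition holds with probability at least $2^{-r-1}e^{-0.81rL}$. There are at least $M^r=e^{rL}$ sets of size $r$. For large $M_0$, the expected number of good sets is therefore at least

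$$4^{-r}2^{-r-1}e^{0.19rL}\ge e^{0.1rL}.$$

Since $r\ge L/(1200\delta^2)$, the lemma follows. □

### 6.3. All Parameters

**Theorem 6.3.** *There are absolute constants $c_1,c_2,c_3>0$ such that, for all integers $1\le a<b\le s$ and $n\ge c_3s$,*

$$c_1\Phi\le\ln N(n,s,a,b)\le c_2\Phi,\qquad\text{where}\quad\Phi=\min\Big\{\frac{aL}\beta,\ \frac L\beta+\frac{L^2}D\Big\}.$$

*Moreover, the clusters of size $s$ in any $n$-vertex graph can be listed, with probability at least $1-1/n$, in $e^{O(\Phi)}n^{O(1)}$ operations.*

*Proof.* We may assume $L\ge2$.

*Upper bound.* If $\ln(\beta/\alpha)\le L$, then $\kappa\le L$. Theorem 5.2 with $\eta=\frac12$ then gives $\ln N=O(L+L^2/D)$. Otherwise we apply that theorem with the larger value $\alpha'=\beta e^{-L}$. By (3.1), $D(\beta\|\alpha')\ge\beta(L-1)$, and we get $\ln N=O(L/\beta)$. In either case,

$$\ln N=O(L/\beta+L^2/D).$$

This is $O(\Phi)$ if $a/\beta\ge L/D$. If instead $a/\beta<L/D$, then $\Phi=aL/\beta$ and $D<\beta L$. By (3.1), $\ln(b/a)\le L+1$. Lemma 6.1 now gives

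$$\ln N\le\frac{2a}\beta\Big(1+L+\ln\frac b{a+1}\Big)=O(\Phi).$$

Both arguments list the clusters. The length $T$ of a run is polynomial in $n$, because the relative entropies used are at least $2/s^2$.

*Lower bound: reduction of the parameters.* Replacing $n$ by $Ms$, where $M=\lfloor n/s\rfloor$, changes $\Phi$ by at most a factor of four. So assume $n=Ms$. Write $g=b-a$, $h=s-a$, and $\Delta=sD$. Then

$$\Phi=sL\varphi,\qquad\varphi=\min\Big\{\frac ab,\ \frac1b+\frac L\Delta\Big\}.$$

We show that it suffices to treat $\beta>\frac14$ and $\alpha\le\frac34$. In each of the two other cases, we split $s=\sum_js_j$ and choose triples $(s_j,a_j,b_j)$ in that range with

$$N(Ms,s,a,b)\ge\prod_jN(Ms_j,s_j,a_j,b_j)\qquad\text{and}\qquad\varphi_j\ge\varphi/3.$$

Summing the bounds for the parts then gives the bound for $(s,a,b)$.

If $\beta\le\frac14$, choose $2b\le s_j<4b$, $a_j=a$, and $b_j=b$, and take the disjoint union of extremal graphs. A union of one cluster from each graph is a cluster. Put $\Delta_1=b\ln(b/a)-g$. By (3.1), $\Delta\ge\Delta_1\ge g^2/(2b)$ and

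$$\Delta_j\le\Delta_1+g^2/b\le3\Delta.$$

Hence $\varphi_j\ge\varphi/3$.

If $\alpha>\frac34$, choose $2h\le s_j<4h$, $a_j=s_j-h$, and $b_j=a_j+g$. Take extremal graphs and add all edges between different ones. A vertex of the $j$th graph gains $s-s_j$ neighbors in a union of one cluster from each graph, so this union is again a cluster. By (3.1),

$$\Delta_j\le\frac{g^2}{2a_j}+\frac{g^2}h\le\frac{3g^2}{2h}\le3\Delta.$$

Also $a_j/b_j\ge\frac12$ and $b_j\le b$. Hence again $\varphi_j\ge\varphi/3$.

*Lower bound: the remaining range.* Let $\beta>\frac14$ and $\alpha\le\frac34$, and put $k=\min\{a,L/D\}$. Then $\Phi\le4L(1+k)$. Corollary 4.4 gives $\ln N\ge L$, so it remains to prove $\ln N=\Omega(kL)$. Let $\delta=\max\{\gamma,\sqrt{L/s}\}$. Since $D\ge2\gamma^2$,

$$L/\delta^2=\min\{L/\gamma^2,\,s\}\ge k.$$

If $\delta<\delta_0$, then $\alpha\ge\frac15$, and Lemma 6.2 gives $\ln N\ge kL/12000$.

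If $\delta\ge\delta_0$, then $L\ge\delta_0^2k$. By (3.1), $\ln(\beta/\alpha)\le4D+1$, and so $\ln(e/\alpha)\le4(1+D)\le8\max\{1,D\}$. Corollary 4.4 gives

$$\ln N\ge\frac L{144}\min\{a,\ L,\ L/D\}\ge\frac{\delta_0^2}{144}\,kL.\qquad\square$$

### 6.4. Clusters of Every Size

Let $N^*(n,\alpha,\beta)$ be the maximum total number of $(\alpha,\beta)$-clusters in a graph on $n$ vertices.

**Corollary 6.4.** *For fixed $0<\alpha<\beta\le1$, as $n\to\infty$,*

$$(c_1-o(1))\frac{\ln^2n}D\le\ln N^*(n,\alpha,\beta)\le\Big(\frac12+o(1)\Big)\frac{\ln^2n}D.$$

*All clusters can be listed with high probability in $n^{(1/2+o(1))(\ln n)/D}$ operations. If $q>1/\alpha$ is a fixed prime power, then*

$$\ln N^*(n,\alpha,1)\ge\Big(\frac12-o(1)\Big)\frac{\ln^2n}{\ln q}.$$

*In particular, no constant smaller than $\frac12$ is valid for all $\alpha,\beta$, either for counting or for listing.*

*Proof.* The upper bound and the algorithm are Theorem 5.2 with $s=1$, together with (5.1).

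For the lower bounds, take $s=\lceil\ln^2n\rceil$ and $a=\lfloor\alpha s\rfloor$. The first is Theorem 6.3 with $b=\lceil\beta s\rceil$. The second is Lemma 4.3 with $d=\lfloor\log_q(n/s)\rfloor$, whose hypothesis holds because $ne^{-2(\alpha-1/q)^2s}<1$ for large $n$. Finally, $D(1\|\alpha)=\ln(1/\alpha)$ tends to $\ln q$ as $\alpha$ decreases to $1/q$. □

**Corollary 6.5.** *If $\frac14\le\alpha<\beta\le1$ and $nD$ exceeds an absolute constant, then*

$$\ln N^*(n,\alpha,\beta)=\Theta\big(\ln^2(nD)/D\big),$$

*with absolute implied constants.*

*Proof.* Put $\ell=\ln(nD)$. Here $D\le\ln4$ and $\kappa\le2$. Theorem 5.2 with $\eta=\frac12$ bounds the number of clusters of size at least $1/D$ by $e^{O(\ell^2/D)}$. There are at most $(enD)^{1/D}$ smaller nonempty sets. This proves the upper bound.

For the lower bound, take $s=\lceil\ell/D\rceil$, $a=\lfloor\alpha s\rfloor$, and $b=\lceil\beta s\rceil$. For large $\ell$ we have $L\ge\ell/2$ and $a\ge s/8$. By (3.1), $D\le3\gamma$, so $\gamma s\ge1$ and $(b-a)/s\le3\gamma$. Using (3.1) again,

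$$D(b/s\,\|\,a/s)\le9\gamma^2\Big(4+\frac1{1-\alpha}\Big)\le90D.$$

Theorem 6.3 now gives $\ln N=\Omega(\ell^2/D)$. □

For example, let $0<\varepsilon\le\frac12$. The maximum number of $(1-\varepsilon,1)$-clusters is $\exp(\Theta(\varepsilon^{-1}\ln^2(\varepsilon n)))$ once $\varepsilon n$ is large. The maximum number of $(\frac12,\frac12+\varepsilon)$-clusters is $\exp(\Theta(\varepsilon^{-2}\ln^2(\varepsilon^2n)))$ once $\varepsilon^2n$ is large. The same gap thus limits cliques far more than it limits clusters of intermediate density.

## 7. Summary and Future Work

We determined the logarithm of the maximum number of $(\alpha,\beta)$-clusters of size $s$ up to an absolute constant factor, for $\alpha s\ge1$ and $n/s$ above an absolute constant, and gave a listing algorithm to match. For cliques, we showed that hyperbolic polar graphs are extremal within a factor of $2.39$ for their parameters, and we found the range in which the Steiner bound has the right exponent.

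We have not determined the leading constant of $\ln N^*(n,\alpha,\beta)$ at a given pair $(\alpha,\beta)$. Our bounds meet in the limit when $\beta=1$ and $\alpha$ decreases to the reciprocal of a prime power. It would be interesting to know whether the constant $1/(2D)$ is correct elsewhere, or whether approaching it forces a finite geometry. It is also open whether the lower bound in Corollary 4.2 is exact.

Our optimality statements concern listing in the worst case, where the output itself is large. They say nothing about the complexity of finding a single cluster. A deterministic algorithm with the exponent of Corollary 6.4 would also be of interest.
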